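# Arbitrarily weak nonconvexity of a $C^{1,1}$ objective can defeat the damped BFGS interior point method for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita, Yabe and Harada proved global convergence of a primal–dual interior point method, assuming bounded approximations to the Hessian of the Lagrangian. They suggested Powell's damped BFGS update for these approximations. We ask how far the assumption can be dropped for that update. We consider a fixed barrier parameter, no equality constraints, the HRVW/KSH/M and NT directions, and an Armijo constant below $1/2$. For bounded iterates and objectives with locally Lipschitz gradients, the assumption is unnecessary if the Lagrangian is convex, or if it is concave with curvature bounded by $a<1/\sqrt5$ in the barrier metric. Our main result is that no positive bound on negative curvature suffices by itself. Every two-variable linear semidefinite program with a bounded feasible set and a strictly feasible point has a $C^{1,1}$ perturbation with arbitrarily weak negative curvature on which the method, suitably initialized, converges to a nonstationary point of a strongly convex barrier function. No such example can be $C^2$ when the relative negative curvature is at most $1/9$ and the Armijo constant is at most $1/8$. Under the same bounds, false convergence along a path of finite length is impossible in every dimension if the Hessian is Lipschitz continuous.

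**Keywords** Nonlinear semidefinite programming · Primal–dual interior point method · Damped BFGS update · Global convergence · Counterexample

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51 · 90C53

## 1 Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$
\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad \text{subject to } X(x)\succeq0, \tag{1}
$$

where $X$ takes values in the space $\mathbf S^p$ of symmetric matrices of order $p$.

Yamashita, Yabe and Harada [12] proposed a primal–dual interior point method for a class of problems containing (1). Its inner iteration, Algorithm SDPLS, seeks a barrier KKT (BKKT) point for a fixed parameter $\mu>0$. Each step uses a matrix $G_k+H_k$, in which $H_k$ comes from the barrier and $G_k$ approximates the Hessian of the Lagrangian. Theorem 6 of [12] gives global convergence when $\{G_k\}$ is positive semidefinite and bounded. Remark 2 there recommends the damped BFGS update of Powell [10], and Remark 4 observes that second derivatives are then unnecessary. Damping preserves positive definiteness, but the boundedness of the resulting matrices is not addressed.

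Quasi-Newton methods on convex problems are known not to need such an assumption. Powell [9] showed this for the BFGS method, and Byrd and Nocedal [2] organized the analysis around the trace and determinant. Armand, Gilbert and Jan-Jégou [1] treated a BFGS interior point method for convex programs. For nonconvex functions, Gao and Goldfarb [7] noted the absence of a global convergence proof for the damped update. Dai [3, 4] and Mascarenhas [8] constructed nonconvex functions on which BFGS fails, and Diao [5] gave counterexamples for arbitrary strong Wolfe constants. Xie [11] obtained convergence to a nonstationary point of a nondifferentiable convex function. See [6] for the DFP update. These BFGS counterexamples do not cover the minimization of a strongly convex function with a locally Lipschitz gradient, which is the task given to SDPLS in our example.

We measure nonconvexity by a number $a$ for which $\nabla_x^2L\succeq-aH$, where $L$ is the Lagrangian and $H$ is the barrier metric. Under the standing assumptions of Sect. 2, we prove the following.

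- If the iterates are bounded and $L$ is convex in $x$, or concave in $x$ with $a<1/\sqrt5$, then SDPLS meets every positive tolerance (Theorem 1).
- For **every** $a>0$, there are two-variable problems with $C^{1,1}$ objectives, and initial data, for which SDPLS accepts every unit step and converges to a point that is not a BKKT point (Theorem 2).
- If $a\le1/9$ and the Armijo constant is at most $1/8$, then the limit of a convergent run is a BKKT point, provided that $n=2$ and $f$ is $C^2$, or that $\nabla^2f$ is Lipschitz and the run has finite length (Theorem 3).

The convex case is an application of Powell's trace argument, and we include it to locate the boundary. Theorem 2 shows that, for $C^{1,1}$ objectives, convexity cannot be relaxed to any positive degree of weak convexity. Theorem 3 shows that continuity of the Hessian changes the answer in the same dimension.

Section 2 describes the algorithm and its line search. Sections 3, 4 and 5 prove the three theorems, and Sect. 6 lists what remains open.

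## 2 Barrier KKT conditions and the algorithm

Put $\mathcal D=\{x:X(x)\succ0\}$, $A_i(x)=\partial X/\partial x_i$ and

$$
L(x,Z)=f(x)-\operatorname{tr}(X(x)Z),\qquad \varphi(x)=f(x)-\mu\log\det X(x).
$$

A pair $w=(x,Z)$ with $x\in\mathcal D$ and $Z\succ0$ is called interior. It is a BKKT point if the residual $r(w,\mu)=(\nabla_xL(w),\,X(x)Z-\mu I)$ vanishes. Equivalently, $\nabla\varphi(x)=0$ and $Z=\mu X(x)^{-1}$. The following assumptions hold throughout.

**Assumptions**

(A1) $\nabla f$ is locally Lipschitz on $\mathbf R^n$, and $X$ is $C^3$.

(A2) $A_1(x),\dots,A_n(x)$ are linearly independent for $x\in\mathcal D$.

(A3) The Armijo constant $\varepsilon_0$ lies in $(0,1/2)$.

Define

$$
H(x)_{ij}=\mu\operatorname{tr}\big(A_iX^{-1}A_jX^{-1}\big),\qquad B(x)=\nabla_x^2L(x,Z)\big|_{Z=\mu X(x)^{-1}} .
$$

Then $H(x)\succ0$, and $\nabla^2\varphi=B+H$ almost everywhere. We call the problem *$a$-convex* if $B\succeq-aH$ almost everywhere on $\mathcal D$. For affine $X$, this means that $f-a\mu\log\det X$ is convex.

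The letters $c$ and $C$ denote positive constants that do not depend on $k$.

### 2.1 Search direction and damped update

Write $X_k=X(x_k)$ and $g_k=\nabla\varphi(x_k)$. The directions of [12, Sect. 4.1] are

$$
(G_k+H_k)\Delta x_k=-g_k,\qquad \Delta Z_k=\mu X_k^{-1}-Z_k-\mathcal H_k\Delta X_k, \tag{2}
$$

where $\Delta X_k=\sum_i(\Delta x_k)_iA_i(x_k)$ and $(H_k)_{ij}=\operatorname{tr}(A_i\,\mathcal H_kA_j)$. The HRVW/KSH/M direction has $\mathcal H_kU=\frac12(X_k^{-1}UZ_k+Z_kUX_k^{-1})$. The NT direction has $\mathcal H_kU=YUY$, where $Y\succ0$ solves $YX_kY=Z_k$. Both operators are smooth in $(X_k,Z_k)$ and equal $U\mapsto\mu X_k^{-1}UX_k^{-1}$ when $Z_k=\mu X_k^{-1}$.

The next iterate is $w_{k+1}=w_k+\alpha_k(\Delta x_k,\Delta Z_k)$. We ignore the stopping test. We also suppose that $g_k\ne0$ for all $k$, since otherwise the full step is already a BKKT point. Let $\theta=1/5$ and set

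$$
s_k=x_{k+1}-x_k,\qquad q_k=\nabla_xL(x_{k+1},Z_{k+1})-\nabla_xL(x_k,Z_{k+1}),
$$

$$
u_k=G_ks_k,\quad \delta_k=s_k^Tu_k,\quad h_k=s_k^TH_ks_k,\quad y_k=\frac{s_k^Tq_k}{\delta_k},\quad z_k=\max\{\theta,y_k\}.
$$

Starting from $G_0\succ0$, the damped BFGS update is

$$
G_{k+1}=G_k'+\frac{\hat q_k\hat q_k^T}{z_k\delta_k},\qquad G_k'=G_k-\frac{u_ku_k^T}{\delta_k},\qquad \hat q_k=\omega_ku_k+(1-\omega_k)q_k, \tag{3}
$$

where $\omega_k=0$ if $y_k\ge\theta$, and $\omega_k=(\theta-y_k)/(1-y_k)$ otherwise. We use the standard relations

$$
G_k'\succeq0,\qquad G_k's_k=0,\qquad s_k^T\hat q_k=z_k\delta_k,\qquad \det G_{k+1}=z_k\det G_k .
$$

### 2.2 Line search

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $X(x)Z/\mu$, and put

$$
P=\mu\sum_i(\lambda_i-1-\log\lambda_i),\qquad \Gamma=\mu\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.
$$

Up to a constant, the merit function of [12] is $F=\varphi+\nu P$ with $\nu>0$. The derivative of $P$ along (2) is $-\Gamma_k$ [12, proof of Lemma 3]. Hence that of $F$ is $-(D_k+\nu\Gamma_k)$, where

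$$
D_k=\Delta x_k^T(G_k+H_k)\Delta x_k=g_k^T(G_k+H_k)^{-1}g_k .
$$

The first trial step $\bar\alpha_k$ is the minimum of 1 and a fixed fraction of the step to the boundary for $Z$, and also for $X$ if $X$ is affine. It is reduced by a fixed factor $\beta\in(0,1)$ until the trial point is interior and $F$ has decreased by at least $\varepsilon_0\alpha_k(D_k+\nu\Gamma_k)$. Set

$$
\zeta_k=\|Z_k-\mu X_k^{-1}\|_F,\qquad \eta_k=\|\Delta x_k\|+\zeta_k .
$$

The next two lemmas require no bound on $G_k$.

**Lemma 1** *If $\{x_k\}$ is bounded, then $\{w_k\}$ lies in a compact set of interior points, the matrices $H_k$ are bounded and uniformly positive definite, and*

$$
\inf_k\alpha_k>0,\qquad \sum_k(D_k+\eta_k^2)<\infty .
$$

*Proof* The function $\varphi$ is bounded below on bounded subsets of $\mathcal D$, $P$ is nonnegative, and $F(w_k)$ decreases. Thus $\varphi(x_k)$ and $P_k$ are bounded above. The first bound keeps $X_k$ away from singularity, and the second confines the $\lambda_i$ to a compact subset of $(0,\infty)$. With (A2), this proves the first two assertions.

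It follows that $D_k\ge c\|\Delta x_k\|^2$ and $\Gamma_k\ge c\zeta_k^2$. The directions are bounded and have norm $O(\eta_k)$. Since $\nabla F$ is Lipschitz near the compact set, all step sizes below a fixed positive number are acceptable. The numbers $\bar\alpha_k$ are also bounded away from zero, so $\inf\alpha_k>0$. Summing the decreases of $F$ finishes the proof. □

In particular, $\|r(w_k,\mu)\|\le\|g_k\|+o(1)$. If $\{G_k\}$ is also bounded, then $g_k\to0$. Thus the conclusion of [12] remains valid under (A1).

**Lemma 2** *Let $\Omega\subset\mathcal D$ be compact and let $\varepsilon_1>\varepsilon_0$. There are $C,\bar\eta>0$, independent of $f$ and $G_k$, such that the following hold when $x_k\in\Omega$ and $\eta_k\le\bar\eta$.*

(i) *The full step is interior and $\bar\alpha_k=1$. If this step is taken, then $\|H_{k+1}-H_k\|\le C\eta_k$ and*

$$
\zeta_{k+1}\le C\eta_k\|s_k\|\le\|s_k\|,\qquad g_{k+1}=q_k-u_k+m_k,\quad \|m_k\|\le C\eta_k\|s_k\|. \tag{4}
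$$

(ii) *The full step is accepted if $E_k+\frac12\Delta x_k^TH_k\Delta x_k\le(1-\varepsilon_1)D_k$, where*

$$
E_k=L(x_k+\Delta x_k,Z_k)-L(x_k,Z_k)-\nabla_xL(x_k,Z_k)^T\Delta x_k .
$$

*Proof* The direction is $O(\eta_k)$ and $H_k=H(x_k)+O(\zeta_k)$. By (2),

$$
Z_k+\Delta Z_k=\mu X_k^{-1}-\mu X_k^{-1}\Delta X_kX_k^{-1}+O(\zeta_k\|\Delta x_k\|)=\mu X(x_k+\Delta x_k)^{-1}+O(\eta_k\|\Delta x_k\|).
$$

For $Z=Z_k$ and $Z=Z_k+\Delta Z_k$, the function $\varphi-L(\cdot,Z)$ does not involve $f$, and its Hessian along the step is $H_k+O(\eta_k)$. A full step therefore gives $g_{k+1}=g_k+q_k+H_ks_k+m_k$ with $m_k$ as in (4). Since $g_k=-u_k-H_ks_k$, this proves (i).

For the same reason, the full step changes $\varphi$ by $-D_k+E_k+\frac12\Delta x_k^TH_k\Delta x_k+O(\eta_kD_k)$. The new value of $P$ is $O(\eta_k^2D_k)$, whereas $P_k=(\frac12+O(\eta_k))\Gamma_k$. Part (ii) follows from (A3). □

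## 3 Global convergence for convex and concave Lagrangians

We first treat curvature of one sign. For any inner product, write $|u\wedge v|^2=|u|^2|v|^2-\langle u,v\rangle^2$.

**Theorem 1** *Let $\{x_k\}$ be bounded. Suppose that either*

(i) *$L(\cdot,Z)$ is convex for every $Z\succ0$, or*

(ii) *$L(\cdot,Z)$ is concave for every $Z\succ0$ and the problem is $a$-convex for some $a<1/\sqrt5$.*

*Then $\liminf_k\|r(w_k,\mu)\|=0$, whatever the matrix $G_0\succ0$.*

*Proof* It suffices to show that $\liminf\|g_k\|=0$.

(i) Convexity and (A1) give $\|q_k\|^2\le Cs_k^Tq_k$. The function $v\mapsto\|v\|^2/s_k^Tv$, with value 0 at $v=0$, is convex where $s_k^Tv>0$ or $v=0$. Hence

$$
\frac{\|\hat q_k\|^2}{z_k\delta_k}\le\frac{\|u_k\|^2}{\delta_k}+C .
$$

Thus $\operatorname{tr}G_k\le\operatorname{tr}G_0+Ck$ and $D_k\ge c\|g_k\|^2/(k+1)$. Lemma 1 gives the assertion.

(ii) Here $E_k\le0$, so $\alpha_k=1$ for large $k$. Integrate the Hessian of $L(\cdot,Z_{k+1})$ along the step, first mollifying $f$ and then passing to a limit. After increasing $a$ slightly, with $0<a^2<\theta$, we obtain for large $k$

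$$
q_k=-K_ks_k,\qquad 0\preceq K_k\preceq aH_k .
$$

We follow the quantity

$$
V_k=g_k^T\operatorname{adj}(G_k+H_k)g_k=D_k\det(G_k+H_k)\ \ge\ c\|g_k\|^2 .
$$

Fix a large $k$ and omit it where possible. Put $M=H_k+G_k'$, use the inner product defined by $M^{-1}$, and let $\xi=|u|^2/\delta$. Then $V_k=(1+\xi)(\delta+h)\det M$. Since $z=\theta$, the norm $\mathcal N$ defined by $\operatorname{adj}(G_{k+1}+H_k)$ satisfies

$$
\mathcal N(v)^2=\Big(|v|^2+\frac{|\hat q\wedge v|^2}{\theta\delta}\Big)\det M .
$$

With $\kappa=s^TK_ks$, we have $|q|^2\le a\kappa\le a^2h$. Also $\hat q\wedge(q-u)=u\wedge q$, and $-2t-t^2/(\theta\delta)\le\theta\delta$ for $t=\langle u,q\rangle$. Therefore

$$
\frac{\mathcal N(q-u)^2}{\det M}\le\xi\delta+\theta\delta+|q|^2\Big(1+\frac\xi\theta\Big)\le(1+\xi)(\delta+5a^2h).
$$

Next, $1-\omega\le\delta/(\delta+\kappa)$ implies $|\hat q|^2/\delta\le2\xi+2$. The error $m$ in (4) thus satisfies $\mathcal N(m)^2\le C\eta_k^2V_k$. Replacing $H_k$ by $H_{k+1}$ changes $\mathcal N$ by a factor $1+O(\eta_k)$. We conclude that

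$$
\log V_{k+1}\le\log V_k-(1-5a^2)\frac{h_k}{D_k}+C\eta_k . \tag{5}
$$

If $h_k\le\delta_k/20$ and $k$ is large, the Cauchy–Schwarz inequality and (4) give

$$
D_{k+1}\ge\frac{(g_{k+1}^Ts_k)^2}{s_k^T(G_{k+1}+H_{k+1})s_k}\ge\frac{(\delta_k-h_k)^2}{\theta\delta_k+2h_k}\ge2D_k .
$$

Because $D_k\to0$, the set $\mathcal K=\{k:h_k>\delta_k/20\}$ is infinite. Let $k_j$ be its $j$th element. For large $k$, $D_k$ grows geometrically between elements of $\mathcal K$, and $\eta_k\le C(\sqrt{D_k}+\sqrt{D_{k-1}})$. Hence

$$
\sum_{k\le k_j}\eta_k\le C+C\sum_{i\le j}\sqrt{D_{k_i}}=o(j).
$$

Since $h_k/D_k>1/21$ on $\mathcal K$, summing (5) gives $V_{k_j+1}\to0$. □

## 4 Convergence to a point that is not a barrier KKT point

When both signs of curvature occur, no value $a>0$ is small enough.

**Theorem 2** *Let $n=2$, let $X$ be affine with $\mathcal D$ bounded, and let $f_0$ be linear. Let $x_0\in\mathcal D$ be such that $w_0=(x_0,\mu X(x_0)^{-1})$ is not a BKKT point for $f_0$. For every $a\in(0,1)$ there is $\Lambda<\infty$ with the following property. For every $\epsilon'>0$ there are an objective $f$ and a matrix $G_0\succ0$ such that:*

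(i) *The problem is $a$-convex, so $\varphi$ is strongly convex. Moreover, $\nabla f$ is $\Lambda$-Lipschitz, $\|\nabla f-\nabla f_0\|\le\epsilon'$ everywhere, and $f$ is $C^\infty$ off one line.*

(ii) *The run from $(w_0,G_0)$ has $\alpha_k=1$ and $\|w_k-w_0\|\le\epsilon'$ for all $k$. It converges R-linearly to an interior point that is not a BKKT point, and $\|G_k\|\to\infty$.*

The idea is as follows. Negative curvature makes the damped update enlarge $G_k$ as long as $\|s_k\|^2/\delta_k$ is large. When that curvature is weak, the ratio quickly decreases. We restore it by one very short step with large positive curvature, and then repeat.

For the proof, let $\varphi_0=f_0-\mu\log\det X$. The iteration is covariant under affine changes of $x$, so we may assume

$$
x_0=0,\qquad H(0)=I,\qquad \nabla\varphi_0(0)=-\gamma_0e_1,\quad\gamma_0>0 .
$$

We will take $f(x)=f_0(x)+\int_0^{(x)_2}v(t)\,dt$. The iterates are constructed first and the function $v$ afterwards.

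### 4.1 Choice of the cycle

Let $0<b\le1/2000$. Two further upper bounds on $b$ appear in Sect. 4.3. Since $\sqrt5<100/40$, there is an integer $N\ge3$ with $b/100\le\theta^{N/2}\le b/40$. For $T>0$ define

$$
\sigma_k=Tb^k\quad(0\le k\le N-2),\qquad \sigma_{N-1}=\frac{\theta-b}{\sqrt\theta\,(1-b)\,T},\qquad \sigma_{k+N}=-\sigma_k,
$$

and the $N$-periodic sequences

$$
\bar y_k=-\sqrt\theta\,\sigma_k\sigma_{k+1},\qquad \bar\omega_k=\frac{\theta-\bar y_k}{1-\bar y_k}.
$$

All the $\bar y_k$ are less than $\theta$. More precisely:

- For $0\le k\le N-3$, we have $\bar y_k<0$, and $\bar\omega_k\uparrow1$ as $T\to\infty$.
- We have $\bar y_{N-2}<0$, so $\theta<\bar\omega_{N-2}<1$.
- We have $\bar y_{N-1}=(\theta-b)/(1-b)$, so $\bar\omega_{N-1}=b$.

Fix $T$ so large that $\prod_{k\le N-3}\bar\omega_k>1/2$ and $\sigma_{N-1}/\sigma_{N-2}<\sqrt\theta\,b$. Then

$$
\frac1{100}<\prod_{k=0}^{N-1}\frac{\sqrt\theta}{\bar\omega_k}<\frac14,\qquad 0<\frac{\sqrt\theta\,\sigma_{k+1}}{\bar\omega_k\sigma_k}<b\quad(0\le k\le N-2). \tag{6}
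$$

### 4.2 Construction of the iterates

Let $\epsilon>0$ be small. Take $s_0=(\xi,T\epsilon)^T$, where $\xi=O(\epsilon^2)$ is the smaller root of $\gamma_0\xi-\xi^2=(1+T^2)\epsilon^2$. With $s^\perp$ denoting the rotation of $s$ by a right angle, set

$$
u_0=\gamma_0e_1-s_0,\qquad G_0=\epsilon^{-2}u_0u_0^T+\epsilon^{-1}s_0^\perp(s_0^\perp)^T .
$$

Then $\delta_0=\epsilon^2$, $\det G_0=\epsilon$ and $(G_0+I)s_0=\gamma_0e_1$. Starting with $v_0=0$, perform (2) and (3) with unit steps and the data

$$
g_k=\nabla\varphi_0(x_k)+v_ke_2,\qquad v_{k+1}=v_k-\sqrt{\theta\delta_k}\,\sigma_{k+1},\qquad q_k=(v_{k+1}-v_k)e_2 . \tag{7}
$$

The following lemma shows that this recursion follows the cycle forever.

**Lemma 3** *For small $\epsilon$ the recursion is defined for all $k$. Moreover, $\sum_k\sqrt{\delta_k}=O(\epsilon)$ and, uniformly in $k$,*

$$
\frac{s_k}{\sqrt{\delta_k}}=\sigma_ke_2+O(\epsilon),\qquad \sqrt{\frac{\delta_{k+1}}{\delta_k}}=\frac{\sqrt\theta}{\bar\omega_k}+O(\epsilon),\qquad y_k=\bar y_k+O(\epsilon). \tag{8}
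$$

*Proof* The first estimate holds for $k=0$. Suppose that the errors in the first estimate up to index $k$, and in the second up to index $k-1$, are at most $\sqrt\epsilon$. All constants below follow from this hypothesis and are independent of $k$ and $\epsilon$.

By (6), $\sum_{j\le k}\sqrt{\delta_j}=O(\epsilon)$. Lemma 2(i) uses only the gradients of $f$ at the iterates, so it applies to (7). Hence, for $j\le k+1$,

$$
x_j,\ v_j,\ \zeta_j=O(\epsilon),\qquad H_j=I+O(\epsilon),\qquad g_j=-\gamma_0e_1+O(\epsilon). \tag{9}
$$

For $j\le k$ we have $y_j=\bar y_j+O(\sqrt\epsilon)<\theta$. Thus $\omega_j\ge b/2$ and $\det G_k=\theta^k\epsilon$. In two dimensions,

$$
G_k'=\frac{\det G_k}{\delta_k}\,s_k^\perp(s_k^\perp)^T=O(\epsilon),
$$

so $M=H_{k+1}+G_k'=I+O(\epsilon)$.

Omit the index $k$. By (3) and (4), $g_{k+1}=(q-\hat q)/\omega+m$ with $m=O(\epsilon\sqrt\delta)$. Put $\tau=\hat q^Ts_{k+1}/(\theta\delta)$. The Newton equation at $x_{k+1}$ becomes

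$$
Ms_{k+1}=(\omega^{-1}-\tau)\hat q-\omega^{-1}q-m . \tag{10}
$$

We have $\hat q=\omega\gamma_0e_1+O(\epsilon)$, while $q$ is a multiple of $e_2$ of size $O(\sqrt\delta)$. Multiplying (10) by $\hat q^TM^{-1}$ yields

$$
(\omega^{-1}-\tau)(\hat q^TM^{-1}\hat q+\theta\delta)=\omega^{-1}\theta\delta+\hat q^TM^{-1}(\omega^{-1}q+m)=O(\epsilon\sqrt\delta).
$$

Therefore $\tau=\omega^{-1}+O(\epsilon\sqrt\delta)$, and

$$
s_{k+1}=-\frac q\omega+O(\epsilon\sqrt\delta),\qquad \delta_{k+1}=\tau^2\theta\delta+s_{k+1}^TG_k's_{k+1}=\frac{\theta\delta}{\omega^2}\big(1+O(\epsilon)\big).
$$

The factor $\omega$ cancels in $s_{k+1}/\sqrt{\delta_{k+1}}$, so (7) gives the first estimate at index $k+1$ with error $O(\epsilon)$. The same calculation applies at all earlier indices. Consequently $y_k=\bar y_k+O(\epsilon)$ and $\omega_k=\bar\omega_k+O(\epsilon)$, which gives the second estimate at index $k$. For small $\epsilon$ these errors are below $\sqrt\epsilon$, and the induction closes. □

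### 4.3 Construction of the objective function

*Proof of Theorem 2* Put $t_k=(x_k)_2$, $d_k=t_{k+1}-t_k$ and $\ell_j=|d_{jN}|$. Cycle $j$ consists of the steps $jN\le k<(j+1)N$. For small $\epsilon$, relations (6)–(8) give the following.

(a) All $d_k$ in cycle $j$ have sign $(-1)^j$. Within a cycle, each has at most $b$ times the length of its predecessor.

(b) $1/100\le\ell_{j+1}/\ell_j\le1/4$.

(c) The slope $(v_{k+1}-v_k)/d_k$ lies in $[-b,0]$, except at the last step of a cycle. There it lies in $[0,\Lambda_0]$ with $\Lambda_0=T/\sigma_{N-1}$, and $|v_{k+1}-v_k|\le2b\ell_{j+1}$.

The last inequality uses $\bar\omega_{N-1}=b$. The sequences $t_k$ and $v_k$ have limits $t_\infty$ and $v_\infty$. The variation of $v_k$ in cycle $j$ is at most $3b\ell_j$, so $|v_k-v_\infty|\le4b\ell_j$ for $k\ge jN$.

Let $I_j$ be the interval with endpoints $t_{jN+1}$ and $t_{(j+1)N}$, and let $I_{-1}=\{t_0\}$. For $j\ge0$, the length of $I_j$ is at most $2b\ell_j\le\ell_{j+1}/10$. The displacements over successive cycles alternate in sign, and their sizes lie in $[\ell_j,\ell_j/(1-b)]$. It follows that, for all $j\ge-1$,

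$$
\tfrac12\ell_{j+1}\le(-1)^j(t-t_\infty)\le2\ell_{j+1}\quad(t\in I_j),\qquad |v_k-v_\infty|\le400b\,\ell_{j+1}\quad(t_k\in I_j). \tag{11}
$$

Thus the intervals are disjoint and lie alternately on the two sides of $t_\infty$. The gap between $I_j$ and $I_{j+2}$ has length at least $\ell_{j+1}/4$.

Two adjacent nodes $t_k$ are either consecutive iterates in one $I_j$ or the ends of such a gap. In the first case, (c) bounds the slope of the data $(t_k,v_k)$ between them. In the second, (11) bounds its absolute value by $3200b$.

Fix a nondecreasing $C^\infty$ map of $[0,1]$ onto itself, with derivative at most 2 and with all derivatives zero at both ends. Use rescaled copies of it to interpolate between adjacent nodes. Set $v(t_\infty)=v_\infty$, and extend $v$ by constants beyond the extreme nodes. The resulting function is $O(\epsilon)$, is $C^\infty$ away from $t_\infty$, and is Lipschitz with

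$$
-6400b\le v'\le2\max\{\Lambda_0,3200b\}.
$$

Because $\mathcal D$ is bounded, $H(x)\succeq c_0I$ on $\mathcal D$ for some $c_0>0$. Requiring $6400b\le ac_0$ gives (i) for small $\epsilon$, with $\Lambda$ independent of $\epsilon$.

It remains to check that the line search accepts the prescribed steps. Here $E_k=\int_{t_k}^{t_{k+1}}(v(t)-v_k)\,dt$. If $k$ is not a multiple of $N$, then $v$ is monotone along the step, so

$$
E_k\le\max\{0,s_k^Tq_k\}\le\theta\delta_k .
$$

If $k=jN$, the step runs from $I_{j-1}$ to $I_j$, and (11) gives $E_k\le800b\ell_j^2\le900b\,h_k$. In both cases,

$$
E_k+\tfrac12h_k\le\big(\tfrac12+900b\big)D_k .
$$

Require also $900b<\frac12-\varepsilon_0$. Since $\eta_k=O(\epsilon)$, Lemma 2(ii) shows that every unit step is accepted for small $\epsilon$. The algorithm therefore generates exactly the sequence of Lemma 3.

That sequence converges R-linearly by (4), (6) and (8). By (9), it stays within $O(\epsilon)$ of $w_0$ and $\lim g_k\ne0$. Finally, $\|G_k\|\ge\|u_k\|/\|s_k\|\to\infty$. □

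**Corollary 1** *With $X$, $w_0$, $G_0$, $a$ and $\Lambda$ as in Theorem 2, for every $K$ there is a $C^\infty$ objective satisfying* (i) *that produces the same first $K$ iterates.*

*Proof* Interpolate only $t_0,\dots,t_{jN}$, where $j\ge2$ and $jN>K$. By (11), the slope across the new middle gap is also at most $3200b$ in absolute value. The line search estimates for $k<jN$ are unchanged. □

Thus, even for $C^\infty$ objectives, no iteration bound can depend only on the constraint, the initial data, the tolerance, the algorithmic parameters, $a$, and bounds on the first two derivatives of $f$.

*Remark 1* If $w_0$ fails the stopping test of SDPLS, then so does every $w_k$ when $\epsilon'$ is small. The outer algorithm of [12] then never reduces $\mu$.

*Remark 2* The matrix $G_0$ is ill-conditioned relative to $H(x_0)$. A linear change of variables turns it into the identity, while preserving $a$-convexity and the false limit.

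## 5 Twice differentiable objective functions

The preceding example uses very different curvatures arbitrarily near its limit. We now show that, when $a$ and $\varepsilon_0$ are small, it could not have a continuous Hessian.

**Theorem 3** *Let $\varepsilon_0\le1/8$. Suppose that $x_k\to\bar x$, that $f$ is $C^2$ near $\bar x$, and that $B(\bar x)\succeq-\frac19H(\bar x)$. Suppose also that either*

(i) *$n=2$, or*

(ii) *$\nabla^2f$ is Lipschitz near $\bar x$ and $\sum_k\|s_k\|<\infty$.*

*Then $\{w_k\}$ converges to a BKKT point.*

The proof combines trace and determinant terms, in the spirit of [2, 9], with a function that measures $G$ on the tangent plane of a level set of $\varphi$. For $S\succ0$ and $G\succeq0$, define

$$
W(S,g,G)=\det S\,\big[(g^TS^{-1}g)\operatorname{tr}(S^{-1}G)-g^TS^{-1}GS^{-1}g\big].
$$

If $G=\sum_iv_iv_i^T$, then $W=\det S\sum_i|g\wedge v_i|^2$ in the inner product defined by $S^{-1}$. Hence $W\ge0$, and $W$ is independent of $S$ when $n=2$. In every dimension, for $S,S'$ near $I$,

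$$
W(S',g,G)\le(1+C\|S'-S\|)\,W(S,g,G). \tag{12}
$$

**Lemma 4** *If $S\succ0$ and $g_{k+1}=g_k+Ss_k$, then, in the inner product defined by $S^{-1}$,*

$$
\frac{W(S,g_{k+1},G_{k+1})-W(S,g_k,G_k)}{\det S}=(g_k+g_{k+1})^Ts_k\,\operatorname{tr}(S^{-1}G_k')+\frac{|g_{k+1}\wedge\hat q_k|^2}{z_k\delta_k}-\frac{|g_k\wedge u_k|^2}{\delta_k}.
$$

*Proof* The function $W$ is linear in $G$, and the rank-one terms of (3) give the last two terms. Since $S^{-1}g_{k+1}=S^{-1}g_k+s_k$ and $G_k's_k=0$, the form $g^TS^{-1}G_k'S^{-1}g$ has the same value at both gradients. Finally, $|g_{k+1}|^2-|g_k|^2=(g_k+g_{k+1})^Ts_k$. □

We also need a scalar inequality.

**Lemma 5** *Let $z\ge1/5$, $\chi\ge0$ and $\gamma>0$. Put $l(z)=1.9-z$ for $z\le1.7$, and $l(z)=0$ otherwise. Then*

$$
1-2\log z-l(z)\chi-5\gamma+5\log\frac{\chi+\gamma}{\chi+1}\le-0.06 .
$$

*Proof* Let $\Theta$ be the sum of the last two terms on the left. We use $5\log(1+t)\ge3.46t$ on $[0,1]$. If $\chi\le1$, then $\log(\chi+\gamma)\le\chi+\gamma-1$ gives $\Theta\le-5+1.54\chi$. If $\chi\ge1$, then $\log(\chi+\gamma)\le\log\chi+\gamma$ gives $\Theta\le-3.46/\chi$. In both cases $\Theta\le0$ and $\Theta-1.7\chi\le-4.8$.

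For $z\ge1.7$, the claim follows from $1-2\log1.7<-0.06$. For $z=1/5$, it follows from $1+2\log5<4.3$. The left side is convex in $z$ on $[0.2,1.7]$, which covers the remaining values. □

*Proof of Theorem 3* By Lemma 1, $\bar x\in\mathcal D$ and $Z_k\to\mu X(\bar x)^{-1}$. Suppose that $\bar g=\nabla\varphi(\bar x)\ne0$. Write $B=B(\bar x)$ and $H=H(\bar x)$. We may change variables linearly and multiply $f,\mu,Z_k,G_k$ by a common positive factor. We can therefore assume that $B+H=I$ and $\|\bar g\|=1$.

Consider large $k$, and omit this index where possible. Let $S_k=\int_0^1\nabla^2\varphi(x_k+\tau s_k)\,d\tau$, so that $S_k\to I$. Set

$$
W_k=W(S_k,g_k,G_k),\qquad W_k^+=W(S_k,g_{k+1},G_{k+1}),
$$

$$
t=\frac{\|s\|^2}\delta,\qquad \chi=\frac{\delta\operatorname{tr}G'}{\|u\|^2},\qquad \gamma=\frac{\|\hat q\|^2}{z\|u\|^2}.
$$

Since $u=-\alpha_kg_k-H_ks$, the norm $\|u\|=\alpha_k+o(1)$ stays away from zero. Also $q=Bs+o(\|s\|)$. Therefore

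$$
\gamma\le5\omega^2+o(1),\qquad \frac{\operatorname{tr}G_{k+1}}{\operatorname{tr}G_k}=\frac{\chi+\gamma}{\chi+1},\qquad \operatorname{tr}G_k\ge\frac{\|u\|}{\|s\|}\to\infty. \tag{13}
$$

*Step 1: decrease of the merit function.* If $y\le1.7$, then $E_k\le0.85\,\Delta x_k^TG_k\Delta x_k+o(\|\Delta x_k\|^2)$. Lemma 2 with $\varepsilon_1=0.15$ gives $\alpha_k=1$ and $P_{k+1}=o(\|s\|^2)$. Writing $F_k=F(w_k)$, we obtain from Taylor's formula

$$
2(F_k-F_{k+1})\ge(2-y)\delta+h-o(h)\qquad(y\le1.7). \tag{14}
$$

For every $y$, the Armijo rule gives

$$
F_k-F_{k+1}\ge\varepsilon_0(\delta+h). \tag{15}
$$

*Step 2: the rank-one terms.* Let $R_k$ be $\det S_k$ times the sum of the last two terms in Lemma 4. We have $g_k\wedge u=-g_k\wedge H_ks$. If $\omega=0$, then $\hat q=q$. Otherwise the step is a unit step, and (4) gives $g_{k+1}\wedge\hat q=g_{k+1}\wedge(q+\omega m)$.

Let $\hat s$ be the orthogonal projection of $s$ onto $\bar g^\perp$, and let $\hat B,\hat H$ be the compressions of $B,H$ to that subspace. From $g_k^Ts=-(\delta+h)/\alpha_k$ we get $\|s-\hat s\|=O(\delta)+o(\|s\|)$. Replacing $s$ by $\hat s$ thus changes any fixed quadratic form by $o(\delta+\|s\|^2)$. Hence

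$$
R_k=\frac{\|\hat B\hat s\|^2}{z\delta}-\frac{\|\hat H\hat s\|^2}{\delta}+o(1+t).
$$

The matrices $\hat B$ and $\hat H$ sum to $I$, so they commute. Each eigenvalue $\lambda$ of $\hat H^{-1}\hat B$ is at least $-1/9$. It therefore satisfies

$$
\lambda^2<\theta+\tau\lambda(1+\lambda)\qquad\text{for both }\tau=1\text{ and }\tau=9/5 .
$$

Consequently $\hat B^2\preceq\theta'\hat H^2+\tau\hat B$ for both values of $\tau$ and some $\theta'\in(0,\theta)$. As $z\ge\theta$, this gives $R_k\le\tau y/z-ct+o(1)$.

Take $\tau=1$ if $y\ge0$, and $\tau=9/5$ if $y<0$. We claim that $\tau y/z\le1-25\omega^2$. For $y\ge\theta$, both sides equal 1. For $y<\theta$, we have $5\omega=(1-5y)/(1-y)$. The claim then follows from $1-5y\le(1-y)^2$ when $y\ge0$, and from

$$
(1-9y)(1-y)^2-(1-5y)^2=-y(1+3y)^2\ge0
$$

when $y<0$. By (13),

$$
R_k\le1-5\gamma-ct+o(1). \tag{16}
$$

*Step 3: a decreasing potential.* Define

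$$
\Phi_k=W_k+2\nu P_k\operatorname{tr}G_k+5\log\operatorname{tr}G_k-2\log\det G_k,
$$

and let $\Phi_k^+$ be $\Phi_{k+1}$ with $W_k^+$ in place of $W_{k+1}$. We have

$$
P_{k+1}\operatorname{tr}G_{k+1}-P_k\operatorname{tr}G_k\le(P_{k+1}-P_k)\operatorname{tr}G'+P_{k+1}\frac{\|\hat q\|^2}{z\delta}.
$$

The last term is $o(t)$. Indeed, $P_{k+1}=o(\|s\|^2)$ and $\hat q$ is bounded when $\omega>0$, while $P_{k+1}=o(1)$ and $\hat q=O(\|s\|)$ when $\omega=0$.

The number $(g_k+g_{k+1})^Ts$ is $O(\delta+h)$ and equals $2(\varphi(x_{k+1})-\varphi(x_k))+o(h)$. Lemma 4, (13) and (16) now yield

$$
\Phi_k^+-\Phi_k\le-\big[2(F_k-F_{k+1})-o(\delta+h)\big]\operatorname{tr}G'+1-5\gamma+5\log\frac{\chi+\gamma}{\chi+1}-2\log z+o(1).
$$

If $z>1.7$, the bracket is nonnegative by (15). If $z\le1.7$, it is at least $(1.95-z)\delta$ by (14), and $\delta\operatorname{tr}G'=(1+o(1))\chi$. In both cases the first term is at most $-l(z)\chi$. Lemma 5 therefore gives, for all large $k$,

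$$
\Phi_k^+\le\Phi_k-0.05 . \tag{17}
$$

*Step 4: a lower bound.* The trace of the compression of $G_k$ to $g_k^\perp$ is $W(I,g_k,G_k)/\|g_k\|^2\le2W_k$. Hadamard's inequality gives $\det G_k\le(2W_k)^{n-1}\operatorname{tr}G_k$. Since $\operatorname{tr}G_k\ge1$ for large $k$,

$$
\Phi_k\ge W_k-2(n-1)\log(2W_k)\ge\tfrac12W_k-C_0
$$

for a constant $C_0$. Likewise $\Phi_k^+\ge\frac12W_k^+-C_0$.

Finally, $W_{k+1}\le(1+\varrho_k)W_k^+$ for a summable sequence $\varrho_k\ge0$. In case (i) we take $\varrho_k=0$. In case (ii), (12) allows $\varrho_k=C(\|s_k\|+\|s_{k+1}\|)$. With (17), this gives

$$
0\le\Phi_{k+1}+C_0\le(1+2\varrho_k)(\Phi_k+C_0-0.05).
$$

Dividing by the bounded partial products of $\prod(1+2\varrho_k)$, we obtain a nonnegative sequence that decreases by at least a fixed positive amount at each step. This contradiction shows that $\bar g=0$. □

## 6 Concluding remarks

The boundedness assumption in [12] is a real restriction for the update recommended there. For objectives with Lipschitz gradients it can be removed when the Lagrangian is convex, but it cannot be replaced by any positive bound on negative curvature. The failure occurs with two variables, one linear matrix inequality and a strongly convex barrier function. By Lemma 1, resetting $G_k$ whenever its norm exceeds a fixed bound prevents it.

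Our example is a single constructed run, and we do not claim failure on an open set of starting points. Nor do we claim that the constants $1/\sqrt5$ and $1/9$ are optimal. Theorem 3 assumes that the iterates converge and, for $n\ge3$, that their path has finite length. We leave open whether these hypotheses can be removed, and how the positive results extend to nonlinear equality constraints.
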